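# A Short Proof that the Unit-Cost min-Knapsack Problem with Compactness Constraints is Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unit-cost min-Knapsack problem with compactness constraints (1c-mKPC), items with non-negative weights lie on a line. The task is to reach a target weight with as few items as possible, while keeping successive chosen items within a given distance. Santini and Malaguti (2024) proved that the problem is solvable in polynomial time. We give a shorter, self-contained proof. We pad the weights with zeros and describe a solution by its gaps, which can then be chosen independently of each other. The theorem follows from the distributivity of addition over maximum. The resulting algorithm repeats one update on one vector. This update is a form of Bellman's recursion, so our contribution is a simpler argument and not a new algorithmic principle. With a standard routine for sliding maxima, it decides whether $t$ out of $n$ items suffice using $O(nt)$ operations and storing $O(n)$ numbers.

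**Keywords:** knapsack problems; compactness constraints; computational complexity; dynamic programming.

## 1 Introduction

In this paper, we revisit the complexity of the **unit-cost min-Knapsack Problem with Compactness Constraints** (1c-mKPC), introduced by Santini and Malaguti (2024). An instance consists of rational weights $w_1,\dots,w_n \ge 0$, a rational target $q \ge 0$, and a distance $\Delta \in \mathbb{N}$. With one binary variable per item, the problem reads:

$$\min \sum_{j=1}^n x_j \tag{1}$$

$$\text{subject to } \sum_{j=1}^n w_j x_j \ge q \tag{2}$$

$$x_i + x_j - 1 \le \sum_{k=i+1}^{j-1} x_k \qquad \forall i,j \in \{1,\dots,n\},\ j > i+\Delta \tag{3}$$

$$x_j \in \{0,1\} \qquad \forall j \in \{1,\dots,n\}. \tag{4}$$

A constraint (3) fails exactly when $i$ and $j$ are selected and nothing between them is. Thus (3) says that the *gaps*, i.e., the differences between successive selected items, are at most $\Delta$. We call a set with this property *compact*.

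We may assume $1 \le \Delta \le n$. A larger value has the same effect as $\Delta = n$. If $\Delta = 0$, at most one item can be selected, and it suffices to compare $q$ with the largest weight.

### 1.1 Applications in Statistics

The problem comes from the construction of credible sets in change-point detection (Cappello and Madrid Padilla 2022). Items are time points, and weights are the probabilities that a change occurs there. An optimal solution is a smallest credible set of level $q$ without long holes. Santini and Malaguti (2024) discuss this application in detail.

### 1.2 Related problems

The closest work is Theorem 1 of Santini and Malaguti (2024), which we prove again below. Their proof fills a Dynamic Programming (DP) table indexed by the last item and the exact size of a set, and gives a bound of $O(n^3)$. With arbitrary costs the problem is $\mathcal{NP}$-hard; see Villuendas, Besançon and Malick (2025) for semidefinite relaxations of that version.

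The 1c-mKPC also falls under two older graph problems. First, compact sets are the connected vertex sets in the intersection graph of the intervals $[i,i+\Delta]$. Woeginger (1992) showed that, in interval graphs, a heaviest connected subgraph with a prescribed number of vertices can be found in polynomial time. Second, compact sets are the paths in the acyclic digraph with arcs $(i,j)$ for $0<j-i\le\Delta$. Heaviest paths with a bounded number of arcs are computed by the recursion of Bellman (1958); see Axiotis and Tzamos (2019) for the node-weighted setting.

Our tools are classical. Moving maxima inside a sum is variable elimination (Bertelè and Brioschi 1972; Aji and McEliece 2000). The sliding-maximum routine of Section 2.1 is due to van Herk (1992) and Gil and Werman (1993). Combining such a routine with Bellman's recursion is folklore in programming contests, e.g., in Codeforces problem 1077F2. We cite these works for credit only: the proofs below rely on none of their results.

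### 1.3 Problem complexity

**Theorem 1.** *Given an instance of the 1c-mKPC and $t \in \{1,\dots,n\}$, one can decide in polynomial time whether some compact set of at most $t$ items has weight at least $q$.*

*Proof.* Set $w_j = 0$ for $j>n$. For $i \in \{1,\dots,n\}$ and $d_1,\dots,d_{t-1} \in \{1,\dots,\Delta\}$, consider the sum

$$w_i + w_{i+d_1} + w_{i+d_1+d_2} + \dots + w_{i+d_1+\dots+d_{t-1}}. \tag{5}$$

Each such sum is the weight of a compact set of at most $t$ items: drop the indices beyond $n$. Conversely, each such set weighs no more than some sum (5): start at its first item, follow its gaps, and complete the sum arbitrarily, which only adds non-negative terms. (For the empty set, any sum will do.) So we need only compare $q$ with the largest sum.

The $d_k$ vary independently, and $\max_d (c + y_d) = c + \max_d y_d$. Hence the largest sum starting at $i$ is

$$w_i + \max_{d_1}\Big( w_{i+d_1} + \max_{d_2}\big( w_{i+d_1+d_2} + \dots + \max_{d_{t-1}} w_{i+d_1+\dots+d_{t-1}} \big)\Big).$$

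Read from the inside out, this is the value of $a_i$ after starting from $a = 0$ and applying $t$ times the simultaneous update

$$a_j \leftarrow w_j + \max\{a_{j+1},\dots,a_{j+\Delta}\} \qquad \forall j \ge 1. \tag{6}$$

Entries beyond $n$ stay zero, so this takes $O(nt\Delta) \subseteq O(n^3)$ additions and comparisons, on numbers that are sums of at most $t$ input weights. $\square$

## 2 Solution approaches

The proof of Theorem 1 is now complete. In this section, we turn it into algorithms for the decision and optimisation versions.

### 2.1 The decision version

If we apply (6) in increasing order of $j$, each step reads only entries that have not yet been overwritten. The whole algorithm is therefore:

```
a[1..n+Δ] ← 0
repeat t times:
    for j = 1,…,n:  a[j] ← w[j] + max(a[j+1],…,a[j+Δ])
answer yes iff max(a[1],…,a[n]) ≥ q
```

**Removing the factor $\Delta$.** Cut the positions into consecutive blocks of length $\Delta$. Before each round, let $P_j$ be the maximum of $a$ from the start of the block of $j$ up to $j$. Let $S_j$ be the maximum from $j$ to the end of that block. Two scans per block give all these values.

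A window of length $\Delta$ is either a block, or a suffix of one block followed by a prefix of the next. In both cases,

$$\max\{a_{j+1},\dots,a_{j+\Delta}\} = \max\{S_{j+1},\,P_{j+\Delta}\}. \tag{7}$$

The blocks that we need cover at most $n+2\Delta \le 3n$ positions, so a round takes $O(n)$ operations. The decision version is thus solved with $O(nt)$ operations while storing $O(n)$ numbers.

### 2.2 The optimisation version

If $q=0$, the empty set is optimal. If $\sum_j w_j<q$, the instance is infeasible. Otherwise the set of all items is feasible, and the optimal value $z$ lies in $\{1,\dots,n\}$. Update (6) does not depend on $t$, so $z$ is the first round after which some entry reaches $q$. Using (7), we find it with $O(nz)$ operations.

To obtain an optimal set, store the vectors of all $z$ rounds. Start at a largest entry of round $z$. From position $j$ in round $r>1$, move to a position among $j+1,\dots,j+\Delta$ with the largest entry in round $r-1$. By (6), the weights of the $z$ visited positions add up to the starting entry. Those not exceeding $n$ therefore form an optimal set.

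**Example.** Let $w=(6,1,0,2,5,0,5)$, $\Delta=2$ and $q=12$.

| Round | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ |
|---|---|---|---|---|---|---|---|
| 1 | 6 | 1 | 0 | 2 | 5 | 0 | **5** |
| 2 | 7 | 3 | 5 | 7 | **10** | 5 | 5 |
| 3 | 11 | 8 | 10 | **12** | 10 | 5 | 5 |

The target is first reached in round 3, and the bold entries give the optimal set $\{4,5,7\}$. Entry $a_5$ of round 3 shows the role of the padding: no three-item set starts at item 5, and the entry is the weight of $\{5,7\}$.

## 3 Comparison with earlier proofs

Table 1 sets our argument beside the original one.

| Step | Santini and Malaguti (2024) | This paper |
|---|---|---|
| Objects | Constrained sets of each size $\ell$ | Free choices of $i,d_1,\dots,d_{t-1}$ |
| Data | Triangular table with an initialised first column | One vector, initially zero |
| Boundary | Truncated windows; some entries in the recursion correspond to no set | Covered by the padding |
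| Correctness | Recursion on optimal sets, via their second-to-last item | Distributivity applied to one explicit sum |
| "At most $t$" | Final search over all sizes | Covered by the padding |

*Table 1: The steps of the two proofs of Theorem 1.*

The savings come from one device. After padding, the candidates form the Cartesian product $\{1,\dots,n\}\times\{1,\dots,\Delta\}^{t-1}$, in which every choice is allowed. Feasibility is discussed once, when passing to (5), and the rest of the proof is an identity.

The shortest other elementary proof that we know applies Bellman's recursion to the digraph of Section 1.2. Written out in full, it needs the digraph, a rule for paths that stop early, and an induction on optimal paths. The padding makes the first two unnecessary and reduces the third to moving maxima inside a sum. The gain over this proof is smaller than the gain over the original, and it lies only in the argument: up to direction and boundary conventions, (6) is the same recursion.

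## 4 Conclusions

We gave a short proof that the 1c-mKPC is solvable in polynomial time, under the same assumptions as the original theorem and within the same $O(n^3)$ bound. The proof uses only zero padding and distributivity. With standard sliding maxima, its algorithm needs $O(nt)$ operations for the decision version, and hence $O(n^2)$ for the optimisation version.
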